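# Local Convex Decomposition for Mechanism Design with Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The truthful-in-expectation mechanisms of Lavi and Swamy (2011) draw one outcome from a convex decomposition of a scaled linear programming solution $x^*$. The decomposition is built by calling an algorithm that verifies an integrality gap of $\alpha$. If $x^*$ has $n$ positive components and a welfare loss of $1+\varepsilon$ is tolerated, the method of Bichler, Fadaei and Kraft makes at most $\lceil n^2\varepsilon^{-2}\rceil$ calls. Any black-box method that lists a decomposition needs $\Omega(n)$ calls in the worst case. We show that drawing an outcome can be exponentially cheaper than listing. If the relaxation is given by $m$ explicit packing inequalities, an outcome with expectation exactly $x^*/((1+\varepsilon)\alpha)$ can be drawn with $O(\alpha\varepsilon^{-2}\log m)$ expected calls, regardless of $n$. Among black-box methods this is optimal up to a constant factor when $\alpha\ge2$, $\varepsilon\le1/5$ and $\alpha\varepsilon^{-2}\le m^{1-\delta}$ for a fixed $\delta>0$. Without a bound on $m$, even a single draw can require $\Omega(n)$ calls.

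**Keywords** algorithmic mechanism design · convex decomposition · oracle complexity · packing programs · randomized rounding

## 1 Introduction

An auctioneer who wants to allocate goods efficiently depends on reports from bidders who may profit from lying. Vickrey–Clarke–Groves (VCG) prices remove this incentive, but they presuppose an optimal allocation, which is NP-hard to find in many combinatorial markets. Lavi and Swamy (2011) resolve the conflict for packing problems. They run the VCG mechanism on the linear programming (LP) relaxation and realize a scaled copy of its solution as a lottery over integral outcomes. The lottery is constructed by running an approximation algorithm many times on artificial valuations. This paper asks how many runs the mechanism needs.

### 1.1 Related Work

Let $x^*$ be the LP solution and $n$ the number of its positive components. The approximation algorithm is called the *verifier*, and $\alpha$ denotes its ratio with respect to the LP optimum. Carr and Vempala (2000) decompose $x^*/\alpha$ by the ellipsoid method with polynomially many calls to the verifier.

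Simpler techniques accept an additional loss of $1+\varepsilon$. The closest point method of Bichler et al (2017, Theorem 2), which first appeared in Kraft et al (2014), makes at most $\lceil n^2\varepsilon^{-2}\rceil$ calls. Elbassioni et al (2016) obtain $O(n\varepsilon^{-2}\log n)$ calls with multiplicative weights. One can also replace the ellipsoid method by a faster cutting plane method (Vaidya 1996; Lee et al 2015; Jiang et al 2020). The number of oracle calls of these methods is nearly linear in the dimension and logarithmic in the precision.

Bounds that are logarithmic in $n$ are known in terms of $M=1/\min_k x^*_k$. Width-dependent covering algorithms (Plotkin et al 1995; Young 1995) use a number of calls proportional to $\alpha M$. For the minimization version over 0-1 vectors, Mitsuboshi et al (2023, Theorem 2) prove a bound of $O(M^2\varepsilon^{-2}\log n)$. However, $M$ may far exceed $n$. The recent width-independent solver of Diakonikolas and Kornowski (2026) needs products with the whole constraint matrix, which in a decomposition problem has one column per outcome.

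All of these decomposition techniques list the entire lottery. As Section 3.1 shows, this alone can force $\Omega(n)$ calls. On the negative side, Klein and Young (2015) prove lower bounds on the number of iterations of Dantzig–Wolfe algorithms. Their bounds concern explicit solutions, so they do not cover the task of drawing one outcome.

### 1.2 Contribution

Suppose that the relaxation is described by $m$ explicit packing inequalities, as is the retail logistics problem of Bichler et al. Let $0<\varepsilon\le1$ and write

$$C=\alpha\,\varepsilon^{-1}\left(\varepsilon^{-1}+\log\log m\right)\log m .$$

We first construct a deterministic decomposition of $x^*/\alpha$ whose coefficients sum to at most $1+\varepsilon$. One choice of its parameters allows it to be listed with $O(n/\varepsilon+C)$ calls (Theorem 1).

Our main result is that a second choice makes the decomposition *local*. Its coefficients are known before the verifier is ever called, and each term can be computed on its own with $O(C)$ calls. A random term needs only

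$$O(\alpha\,\varepsilon^{-2}\log m)$$

calls in expectation (Theorem 2). The resulting mechanism is exactly truthful in expectation and has the same welfare guarantee as that of Bichler et al. For fixed $\alpha$ and $\varepsilon$ and polynomially many inequalities, it makes $O(\log n)$ expected calls.

We then prove a matching lower bound for black-box methods when $\alpha\ge2$, $\varepsilon\le1/5$ and $\alpha\varepsilon^{-2}\le m^{1-\delta}$ (Theorem 3). We also show that some restriction on the polytope is necessary (Theorem 4). The gain over earlier techniques arises when $\alpha\varepsilon^{-2}\log m$ is small compared with $n$. At very high precision, cutting plane methods remain preferable. Our constants are not optimized, and we make no claim about practical running times.

Several ingredients are classical. Rounding an LP solution to a grid goes back to Raghavan and Thompson (1987). Our halving step is a version of the balancing algorithms of Spencer (1977) and Raghavan (1988), applied recursively as in Gabow's (1976) edge coloring method. The $p$-norm of the loads is a standard potential (Awerbuch et al 1995). Repairing small errors with unit vectors is taken from Bichler et al. The random verifier of Theorem 3 is in the spirit of lower bounds for boosting (Freund 1995; Karbasi and Larsen 2024; Lyu et al 2024).

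The new step is to guide the verifier by the load that the *undecomposed remainder* puts on the inequalities. Together with a fixed schedule of step sizes, this removes the remainder exactly and pays the factor $\varepsilon^{-2}\log m$ only once.

## 2 Setting

As a running example, consider a combinatorial auction with $I$ bidders and $G$ goods, where good $g$ has $c_g\ge1$ copies. The variable $x_{b,S}$ indicates that bidder $b$ receives the bundle $S$. The LP relaxation maximizes reported welfare subject to $x\ge0$ and

$$\sum_S x_{b,S}\le1\quad\text{for all bidders } b,\qquad\quad \sum_b\sum_{S\ni g}x_{b,S}\le c_g\quad\text{for all goods } g. \tag{1}$$

There are exponentially many variables but only $I+G$ inequalities. In the retail logistics problem of Bichler et al, a good is a time slot at a warehouse. They use the verifier of Briest et al (2005), which has ratio $\alpha=O(G^{1/(c+1)})$ for $c=\min_g c_g$.

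### 2.1 Prerequisites

Except in Section 5.2, we make the following assumptions.

1. The relaxation is a polytope
$$X=\{x\in\mathbb R^n_{\ge0}\mid a_i\cdot x\le1\text{ for }i=1,\dots,m\}\subseteq[0,1]^n$$
with explicitly given vectors $a_i\ge0$. Its set of integral points is $\mathbb Z(X)$.
2. For every $\mu\ge0$, the verifier $\mathcal A$ returns a point $\mathcal A(\mu)\in\mathbb Z(X)$ with $\alpha\,\mu\cdot\mathcal A(\mu)\ge\max_{x\in X}\mu\cdot x$, where $\alpha\ge1$.

All input data and queries are rational. A bound $x_k\le1$ counts towards $m$ unless the other inequalities imply it, as they do in (1). We assume $m\ge3$, repeating an inequality if necessary.

The polytope has the *packing property*: lowering components of a feasible point towards zero keeps it feasible. We may therefore delete the coordinates on which $x^*$ vanishes, give them weight zero in every query, and erase them from every answer. After this deletion, any system of packing inequalities can be scaled to the form above.

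For $r\ge0$ we call $\|r\|_X=\max_i a_i\cdot r$ the *load* of $r$. Let $e_k$ denote the $k$-th unit vector. We will use that

$$r_k\le\|r\|_X,\qquad e_k\in\mathbb Z(X),\qquad 0\le a_{ik}\le1. \tag{2}$$

The first statement holds because $r/\|r\|_X\in X\subseteq[0,1]^n$ for $r\neq0$. For the second, note that a small positive multiple of $e_k$ lies in $X$, so $\mathcal A(e_k)$ dominates $e_k$. The third follows from the second.

## 3 The Mechanism Design Scheme

Fix a factor $\beta$ that does not depend on the bids. Suppose that each agent's value is a linear function of her own variables and that the relaxation can be solved efficiently. The scheme of Lavi and Swamy (2011) can then be stated as follows.

1. Solve the relaxation for the reported valuations. Let $x^*$ be the solution, and compute its fractional VCG prices.
2. Draw a random outcome $x\in\mathbb Z(X)$ with $\mathbb E[x]=x^*/\beta$.
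3. Charge each agent her fractional price, multiplied by the ratio of her reported values for $x$ and $x^*$. If her reported value for $x^*$ is zero, charge nothing.

For any reports, an agent's expected utility is $1/\beta$ times her utility in the fractional VCG mechanism. The scheme is therefore truthful in expectation and approximates the optimal welfare within $\beta$. We use $\beta=(1+\varepsilon)\alpha$.

This argument needs the equation in the second step to hold exactly. On the other hand, neither the allocation nor the prices refer to any outcome other than the one drawn.

### 3.1 Black-Box Techniques

We call a technique *black-box* if it works for every function $\mathcal A$ satisfying the second prerequisite, accesses $\mathcal A$ only through calls, and only outputs outcomes that are dominated by a unit vector or by an answer it has received. The techniques of Carr and Vempala, Bichler et al and Elbassioni et al are black-box, and so is ours. Some such restriction is needed for lower bounds, since a computationally unbounded algorithm could enumerate $\mathbb Z(X)$ without any calls.

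Listing a decomposition is expensive for black-box techniques even on simple polytopes. Take $X=\{x\in[0,1]^n\mid\sum_kx_k\le2\}$, $\alpha=1$ and $x_k^*=2/n$. Consider a nonnegative combination of outcomes that dominates $x^*$, and suppose that $u$ coordinates occur in no answer. These coordinates must be covered by unit vectors of total weight at least $2u/n$. The other coordinates need weight at least $(n-u)/n$. A total weight of at most $1+\varepsilon$ thus forces $u\le\varepsilon n$, and hence at least $(1-\varepsilon)n/2$ calls.

Here $m=n+1$, so the method of the next section draws an outcome with $O(\varepsilon^{-2}\log n)$ expected calls.

## 4 A Local Decomposition Technique

We scale $x^*$ to a large integer vector and cut it into blocks of small load. Cutting does not involve the verifier. Each block is then decomposed exactly by a short sequence of calls. To draw an outcome, it suffices to process one block.

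Throughout this section, $x^*\in X$ and $0<\varepsilon\le1$. We set

$$\ell=\lceil\log_2(2m)\rceil,\qquad q=\lceil20/\varepsilon\rceil,\qquad p=q\ell,\qquad \gamma=\frac q{q-1}.$$

Since $q-1\ge19/\varepsilon$ and $13/19<\ln2$, these parameters satisfy

$$m^{1/p}\le e^{1/q}\le\gamma\qquad\text{and}\qquad\gamma^{13}\le e^{13/(q-1)}\le2^{\varepsilon}\le1+\varepsilon. \tag{3}$$

### 4.1 The Peeling Method

We begin with a single block $r\in\mathbb Z^n_{\ge0}$. The idea is to subtract outcomes from $r$ that relieve its most heavily loaded inequalities. Progress is measured by

$$\Phi(r)=\Big(\sum_{i=1}^m(a_i\cdot r)^p\Big)^{1/p},$$

which satisfies $\|r\|_X\le\Phi(r)\le\gamma\|r\|_X$ by (3).

For $r\ne0$, define

$$u_i=a_i\cdot r,\qquad w_i=u_i^p-\max\{u_i-1,0\}^p,\qquad \mu_k=\begin{cases}\sum_i w_ia_{ik}&\text{if }r_k>0,\\0&\text{otherwise.}\end{cases}$$

Let $\operatorname{peel}(r)$ be obtained from $\mathcal A(\mu)$ by setting to zero all components $k$ with $r_k=0$. We also put $\operatorname{peel}(0)=0$, which needs no call. In both cases $\operatorname{peel}(r)\in\mathbb Z(X)$ and $\operatorname{peel}(r)\le r$.

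**Lemma 1** *Let $r\in\mathbb Z^n_{\ge0}$ be nonzero and let $x=\operatorname{peel}(r)$. Then*

$$\Phi(r-x)\le(1-\eta)\,\Phi(r),\qquad\text{where }\ \eta=\frac1{\alpha\gamma\,(\Phi(r)+p)}.$$

*Proof* Write $\Phi=\Phi(r)$ and $d_i=a_i\cdot x$. Since $x\in X$ and $x\le r$, we have $0\le d_i\le\min\{1,u_i\}$. The function $d\mapsto\max\{u_i-d,0\}^p$ is convex, so on $[0,1]$ it lies below its chord. This gives $(u_i-d_i)^p\le u_i^p-w_id_i$. Summing over $i$, and using that $x$ vanishes outside the support of $r$, we obtain

$$\Phi(r-x)^p\le\Phi^p-\mu\cdot x. \tag{4}$$

The point $r/\Phi$ belongs to $X$. Hence the guarantee of the verifier yields

$$\mu\cdot x=\mu\cdot\mathcal A(\mu)\ge\frac{\mu\cdot r}{\alpha\Phi}=\frac1{\alpha\Phi}\sum_iw_iu_i. \tag{5}$$

Next we claim that $w_i\ge p\,u_i^p/(u_i+p)$. If $u_i\le1$, this holds because $w_i=u_i^p$. If $u_i>1$, it follows from $(1-1/u_i)^p\le e^{-p/u_i}\le u_i/(u_i+p)$. Using $u_i\le\Phi$ and then the power mean inequality, we get

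$$\sum_iw_iu_i\ge\frac p{\Phi+p}\sum_iu_i^{p+1}\ge\frac p{\Phi+p}\,m^{-1/p}\,\Phi^{p+1}\ge\frac{p\,\Phi^{p+1}}{\gamma(\Phi+p)}.$$

Together with (4) and (5), this shows $\Phi(r-x)^p\le(1-p\eta)\Phi^p$. Bernoulli's inequality $1-p\eta\le(1-\eta)^p$ completes the proof. □

While $\Phi(r)$ is much larger than $p$, each step lowers it by almost $1/\alpha$. Later steps are less productive. We compensate by doubling the remainder from time to time, which halves the coefficients of all subsequent outcomes.

Given a rational bound $R\ge\max\{1,\Phi(r)\}$, let $J$ be the least integer with $2^J>R$, and put

$$T_j=\Big\lceil\alpha\gamma\Big(\tfrac34\,2^{-j}R+2p\Big)\Big\rceil\qquad(0\le j<J).$$

Algorithm 1 runs $J$ phases of these lengths. The lengths depend on $R$, but not on $r$ or on the answers of the verifier.

> **Algorithm 1:** Peeling
>
> **Input:** vector $r\in\mathbb Z^n_{\ge0}$, bound $R\ge\max\{1,\Phi(r)\}$
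>
> **Output:** outcomes $x(j,t)$ for $0\le j<J$ and $1\le t\le T_j$
>
> For $j=0,\dots,J-1$:
> 1. For $t=1,\dots,T_j$, set $x(j,t)\leftarrow\operatorname{peel}(r)$ and $r\leftarrow r-x(j,t)$.
> 2. Set $r\leftarrow2r$.

**Lemma 2** *On input $r$ and $R$, the outcomes computed by Algorithm 1 satisfy*

$$r=\sum_{j=0}^{J-1}\sum_{t=1}^{T_j}2^{-j}x(j,t).$$

*The total weight $W=\sum_j2^{-j}T_j$ is at most $\alpha\gamma(R+5p)$. The number of steps is $O(\alpha(R+p\log(2R)))$.*

*Proof* Let $r^{(j)}$ be the remainder after $j$ complete phases, and let $R_j=2^{-j}R$. Every remainder is a nonnegative integer vector, and by construction

$$r=2^{-j}r^{(j)}+\sum_{j'<j}\sum_{t}2^{-j'}x(j',t).$$

We show by induction that $\Phi(r^{(j)})\le R_j$. This holds for $j=0$.

Consider the increasing function $\psi(z)=z+p\ln z$. By Lemma 1, a step that leaves a nonzero remainder lowers $\psi(\Phi)$ by at least

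$$\eta\Phi-p\ln(1-\eta)\ge\eta(\Phi+p)=\frac1{\alpha\gamma}.$$

Suppose that $\Phi$ still exceeds $R_j/4$ after the $T_j$ steps of phase $j$. Then all remainders in this phase are nonzero, so $\psi(\Phi)$ has dropped by at least $T_j/(\alpha\gamma)\ge\frac34R_j+2p$. But the drop is less than

$$\psi(R_j)-\psi(R_j/4)=\tfrac34R_j+p\ln4,$$

a contradiction. Thus $\Phi\le R_j/4$ before the doubling and $\Phi\le R_{j+1}$ after it.

In particular $\Phi(r^{(J)})<1$. By (2), every component of the integer vector $r^{(J)}$ is zero, which proves the identity. Summing geometric series gives

$$W\le\alpha\gamma(R+4p)+2\le\alpha\gamma(R+5p)\qquad\text{and}\qquad\sum_jT_j\le\alpha\gamma\big(\tfrac32R+2pJ\big)+J.$$

As $\gamma\le2$ and $J\le\log_2(2R)$, the lemma follows. □

### 4.2 The Halving Method

To obtain blocks of small load, we repeatedly split an integer vector into two parts. Even components are shared equally. For each odd component, a sign $\sigma_k$ decides which part receives the extra unit. Given a parameter $\theta$, the signs are chosen greedily with respect to

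$$F(\sigma)=\sum_{i=1}^m\Big(\prod_{k=1}^n(1+\theta a_{ik}\sigma_k)+\prod_{k=1}^n(1-\theta a_{ik}\sigma_k)\Big).$$

> **Algorithm 2:** Halving
>
> **Input:** vector $r\in\mathbb Z^n_{\ge0}$, parameter $0<\theta\le1/2$
>
> **Output:** vectors $r^+,r^-\in\mathbb Z^n_{\ge0}$ with $r^++r^-=r$
>
> 1. Set $\sigma\leftarrow0$.
> 2. For each $k$ with $r_k$ odd, in order, set $\sigma_k$ to the value in $\{+1,-1\}$ that gives the smaller $F(\sigma)$, choosing $+1$ in case of a tie.
> 3. Return $r^\pm=(r\pm\sigma)/2$.

**Lemma 3** *Both vectors returned by Algorithm 2 have load at most $\frac12\big((1+\theta)\|r\|_X+\ell/\theta\big)$.*

*Proof* Initially $F(\sigma)=2m$. Since $F$ is affine in each $\sigma_k$, no step increases it. All factors are positive by (2), so at the end each of the $2m$ products is at most $2m$. We take logarithms and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. For every $i$, this gives

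$$\theta\,|a_i\cdot\sigma|\le\ln(2m)+\theta^2\sum_{k:\,r_k\text{ odd}}a_{ik}^2\le\ell+\theta^2\,a_i\cdot r .$$

The claim follows from $a_i\cdot r^\pm=(a_i\cdot r\pm a_i\cdot\sigma)/2$. □

Call a pair of integers $L$ and $h\ge0$ *admissible* if $L\ge q^2\ell$ and the number $N=2^hL$ satisfies $\alpha N\ge qn$. Such a pair defines a complete binary tree of height $h$. Its root holds the componentwise floor $\lfloor Nx^*\rfloor$. The two children of a vector at height $g\ge1$ are computed by Algorithm 2 with

$$\theta_g=2^{-\lceil g/2\rceil}/q.$$

The leaves are the *blocks* $r^b$, indexed by their paths $b\in\{+,-\}^h$. They sum to $\lfloor Nx^*\rfloor$. The next lemma shows that the accumulated relative error is bounded independently of $h$.

**Lemma 4** *Every block satisfies $\Phi(r^b)\le\gamma^6L$.*

*Proof* The root has load at most $2^hL$. Suppose that a vector at height $g\ge1$ has load at most $\rho\,2^gL$, where $\rho\ge1$. By Lemma 3 and $L\ge q^2\ell$, each of its children has load at most

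$$2^{g-1}L\Big((1+\theta_g)\rho+\frac{\ell}{\theta_g2^gL}\Big)\le\rho\,2^{g-1}L\Big(1+\frac{2^{-\lceil g/2\rceil}+2^{-\lfloor g/2\rfloor}}q\Big).$$

The numerators $2^{-\lceil g/2\rceil}+2^{-\lfloor g/2\rfloor}$ sum to $5$ over all $g\ge1$. Hence every block has load at most $e^{5/q}L\le\gamma^5L$. It remains to recall that $\Phi(r)\le\gamma\|r\|_X$. □

### 4.3 The Complete Decomposition

Let $x^b(j,t)$ be the outcomes that Algorithm 1 computes for the block $r^b$ with the common bound $R=\gamma^6L$. Let $f_k=Nx_k^*-\lfloor Nx_k^*\rfloor$ be the part of coordinate $k$ lost by rounding. Our decomposition is

$$\frac{x^*}\alpha=\sum_{b\in\{+,-\}^h}\ \sum_{j=0}^{J-1}\ \sum_{t=1}^{T_j}\frac{2^{-j}}{\alpha N}\,x^b(j,t)\;+\;\sum_{k=1}^n\frac{f_k}{\alpha N}\,e_k. \tag{6}$$

**Theorem 1** *Assume the prerequisites of Section 2.1, and let $x^*\in X$ and $0<\varepsilon\le1$. For every admissible pair $(L,h)$, identity (6) holds, its coefficients sum to at most $1+\varepsilon$, and each block takes $O(\alpha L+C)$ calls. For $h=0$ and $L=\max\{q^2\ell,\lceil qn/\alpha\rceil\}$, the decomposition has $O(n/\varepsilon+C)$ terms and is computed deterministically with $O(n/\varepsilon+C)$ calls.*

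*Proof* By Lemma 4, Lemma 2 applies to every block. Summing its identity over the blocks and adding $\sum_kf_ke_k$ gives $Nx^*$, which proves (6).

We have $p\le L/q$ and $n\le\alpha N/q$. Using (3), the coefficients therefore sum to at most

$$\frac W{\alpha L}+\frac n{\alpha N}\le\gamma\Big(\gamma^6+\frac5q\Big)+\frac1q\le\gamma^{12}+\frac1q\le\gamma^{13}\le1+\varepsilon .$$

To count the steps, note that $R\le2L$ and

$$p\ln(2R)\le2R+p\ln p\le2R+q^2\ell+q\ell\ln\ell\le5L+q\ell\ln\ell .$$

Since $\alpha q\ell\ln\ell=O(C)$, Lemma 2 bounds the number of steps per block by $O(\alpha L+C)$. The pair in the last statement is admissible, yields a single block, and satisfies $\alpha L=O(n/\varepsilon+C)$. □

### 4.4 Drawing a Single Outcome

No coefficient in (6) depends on an answer of the verifier. We can therefore select a term first and compute its outcome afterwards. Algorithm 3 does so with the smallest admissible blocks.

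> **Algorithm 3:** LocalDecomposition
>
> **Input:** inequalities $a_1,\dots,a_m$, point $x^*\in X$, verifier $\mathcal A$ with ratio $\alpha$, accuracy $0<\varepsilon\le1$
>
> **Output:** random outcome $x\in\mathbb Z(X)$
>
> 1. Set $L=q^2\ell$ and let $h\ge0$ be least with $\alpha2^hL\ge qn$. Set $N=2^hL$, $R=\gamma^6L$ and $D=(1+\varepsilon)\alpha N$.
> 2. Draw a label. Each triple $(b,j,t)$ has probability $2^{-j}/D$, each index $k$ has probability $f_k/D$, and the remaining probability goes to an empty label.
> 3. For the empty label, return $0$. For an index $k$, return $e_k$.
> 4. For a triple $(b,j,t)$, compute $r^b$ by applying Algorithm 2 along the path $b$.
> 5. Run Algorithm 1 on $r^b$ and $R$ up to step $t$ of phase $j$, and return $x^b(j,t)$.

**Theorem 2** *Assume the prerequisites of Section 2.1, and let $x^*\in X$ and $0<\varepsilon\le1$. Algorithm 3 returns an outcome $x\in\mathbb Z(X)$ with*

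$$\mathbb E[x]=\frac{x^*}{(1+\varepsilon)\alpha}.$$

*It makes $O(\alpha\varepsilon^{-2}\log m)$ calls in expectation and never more than $O(C)$ calls.*

*Proof* The probabilities of the nonempty labels are the coefficients of (6) divided by $1+\varepsilon$. By Theorem 1 they sum to at most one, and the expectation is as stated. Only one block is processed and $\alpha L=O(C)$, so the worst-case bound also follows from Theorem 1.

Let $P_j=2^{h-j}T_j/D$ be the probability of drawing a triple from phase $j$. Since $T_j\le T_0$, we have $P_j\le2^{-j}P_0\le2^{-j}$. Such a triple causes at most $(j+1)T_0$ calls. The expected number of calls is thus at most

$$T_0\sum_{j\ge0}(j+1)2^{-j}=4T_0=O(\alpha q^2\ell)=O(\alpha\varepsilon^{-2}\log m).\qquad\square$$

The work outside the verifier is polynomial. If the vectors $a_i$ have $z$ nonzero entries in total, each halving and each peeling step takes $O(z+m\log p)$ arithmetic operations. A draw needs $h=O(\log(2n))$ halvings. All numbers are rational, with length polynomial in the input length and $1/\varepsilon$; the root in the definition of $\Phi$ occurs only in the analysis. We may also assume $\alpha<n$, because otherwise $x^*/\alpha=\sum_k(x_k^*/\alpha)e_k$ is already a decomposition of weight at most one.

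With Algorithm 3 as its second step, the scheme of Section 3 is truthful in expectation and has ratio $(1+\varepsilon)\alpha$. For the auction (1) it makes

$$O\big(G^{1/(c+1)}\,\varepsilon^{-2}\log(G+I)\big)$$

expected calls. The blocks do not depend on one another, so the whole lottery can also be listed in $O(C)$ rounds of parallel calls.

## 5 Lower Bounds

A *black-box sampler* is a randomized black-box technique that, for every verifier, halts with probability one and outputs an outcome with $\mathbb E[x]\ge x^*/((1+\varepsilon)\alpha)$. It knows $X$, $x^*$, $\alpha$ and $\varepsilon$, and may use unlimited computation. In this section we identify outcomes with sets and write $\mu(S)=\sum_{k\in S}\mu_k$.

### 5.1 Optimality of the Local Technique

The hard verifier answers with random sets that slightly underrepresent a hidden set $K$. To serve $K$ often enough, a sampler must find a query for which such an answer is too light. This requires statistical evidence about $K$, which accumulates slowly.

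We use the following Chernoff bounds for a binomial variable $B$ with mean $\bar B>0$ and for $z>0$:

$$\Pr[B\le\bar B-z]\le e^{-z^2/(2\bar B)},\qquad\Pr[B\ge\bar B+z]\le e^{-z^2/(2\bar B+2z/3)}. \tag{7}$$

**Theorem 3** *For every $\delta\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\alpha\ge2$ and $0<\varepsilon\le1/5$ satisfy $\alpha\varepsilon^{-2}\le m^{1-\delta}$. For $X=[0,1]^m$ and $x^*=(1,\dots,1)$, every black-box sampler makes at least $c\,\alpha\varepsilon^{-2}\ln m$ expected calls on some verifier.*

*Proof* We construct a random verifier. Throughout, $m$ is sufficiently large in terms of $\delta$. Set

$$\pi=m^{-\delta/2},\quad\kappa=\frac{\pi m}\alpha,\quad s=\Big\lceil\frac{4\ln m}\varepsilon\Big\rceil,\quad\pi_{\rm in}=\frac{1-4\varepsilon}\alpha,\quad\pi_{\rm out}=\frac{1+2\varepsilon}\alpha .$$

The hypothesis gives $\varepsilon^2\kappa\ge m^{\delta/2}$. Consequently $s\le\varepsilon\kappa\le m$ and $\sqrt\kappa+1\le\varepsilon\kappa/2$.

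Let $K$ contain each element independently with probability $\pi$. Given $K$, draw an independent set $S_\mu$ for each of the countably many queries $\mu$. It contains each element independently, with probability $\pi_{\rm in}$ for elements of $K$ and $\pi_{\rm out}$ for all others. Let $H_\mu$ consist of the $s$ heaviest elements under $\mu$, with ties broken by index. We call $\mu$ *regular* if

$$\text{(a) }\ \mu(S_\mu\cup H_\mu)\ge\|\mu\|_1/\alpha\qquad\text{and}\qquad\text{(b) }\ |S_\mu\cap K|\le(1-3\varepsilon)\kappa .$$

A regular query is answered by $S_\mu\cup H_\mu$. Any other query is answered by the complement of $K$ together with the $\lceil|K|/\alpha\rceil$ heaviest elements of $K$. Both answers have weight at least $\|\mu\|_1/\alpha$, so every realization is a valid verifier.

Choose $c_1>0$ with $20(6c_1+\sqrt{12c_1})\le\delta/4$, and let $Q=\lfloor c_1\alpha\varepsilon^{-2}\ln m\rfloor$. Then $1\le Q\le m$. It suffices to prove two statements:

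1. With probability at least $1/4$, the sampler asks an irregular query.
2. With probability at most $1/8$, it does so within its first $Q$ calls.

Indeed, they imply an expectation of at least $(Q+1)/8$ calls. Averaging over the verifiers then proves the theorem with $c=c_1/8$.

We begin with the first statement. Let $E$ be the event that an irregular query is asked, and let $Z$ be the number of elements of $K$ in the output. The guarantee of the sampler gives $\mathbb E[Z]\ge\kappa/(1+\varepsilon)\ge(1-\varepsilon)\kappa$.

A unit vector or an answer to a regular query contains at most $(1-3\varepsilon)\kappa+s\le(1-2\varepsilon)\kappa$ elements of $K$. Any other answer contains at most $|K|/\alpha+1$ of them. Hence

$$Z\le(1-2\varepsilon)\kappa+2\varepsilon\kappa\,\mathbf 1_E+\big|\,|K|/\alpha-\kappa\,\big|+1 .$$

The variable $|K|/\alpha$ has mean $\kappa$ and variance at most $\kappa$. The last two terms therefore have total expectation at most $\sqrt\kappa+1\le\varepsilon\kappa/2$. Taking expectations yields $\Pr[E]\ge1/4$.

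We turn to the second statement. Fix the random bits of the sampler, and assume without loss of generality that it never repeats a query. Consider an idealized run in which every query $\mu$ is answered by $S_\mu\cup H_\mu$. It agrees with the real run until the first irregular query has been asked, so it suffices to analyze the idealized run.

As the queries are distinct, we may draw their random sets $S_1,\dots,S_Q$ in advance, independently given $K$. The $t$-th query, if there is one, is then a function of $S_1,\dots,S_{t-1}$.

The variable $|S_t\cap K|$ is binomial with mean $(1-4\varepsilon)\kappa$. By (7), the probability that (b) fails for some $t\le Q$ is at most

$$Q\,e^{-\varepsilon^2\kappa/2}\le m\exp(-m^{\delta/2}/2). \tag{8}$$

To handle (a), we first bound what the sets reveal about $K$. Let $B_{k,t}$ count the sets among $S_1,\dots,S_t$ that contain $k$. The likelihood ratio in favor of $k\in K$ is

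$$\Lambda_{k,t}=\Big(\frac{\pi_{\rm in}}{\pi_{\rm out}}\Big)^{B_{k,t}}\Big(\frac{1-\pi_{\rm in}}{1-\pi_{\rm out}}\Big)^{t-B_{k,t}} .$$

Using $\ln y\le y-1$, $\pi_{\rm out}-\pi_{\rm in}=6\varepsilon/\alpha$ and $1/\alpha\le\pi_{\rm out}\le7/10$, we get

$$\ln\Lambda_{k,t}\le\frac{\pi_{\rm out}-\pi_{\rm in}}{\pi_{\rm out}(1-\pi_{\rm out})}\,(t\pi_{\rm out}-B_{k,t})\le20\varepsilon\max\{t\pi_{\rm out}-B_{k,t},0\}.$$

Given $K$, the variable $B_{k,t}$ is binomial with mean between $t\pi_{\rm in}$ and $2Q/\alpha$. Apply (7) with $z=\sqrt{12(Q/\alpha)\ln m}$ and take a union bound over at most $m^2$ pairs $(k,t)$. With probability at least $1-1/m$, all pairs satisfy

$$t\pi_{\rm out}-B_{k,t}\le\frac{6\varepsilon Q}\alpha+z\le\big(6c_1+\sqrt{12c_1}\big)\frac{\ln m}\varepsilon .$$

In this case $\Lambda_{k,t}\le m^{\delta/4}$. At all times up to $Q$, every element then has posterior probability at most $m^{\delta/4}\pi/(1-\pi)\le1/6$ of belonging to $K$.

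Now fix a history $S_1,\dots,S_{t-1}$ for which all posterior probabilities are at most $1/6$, and let $\mu$ be the next query. The data of different elements are independent, and they remain so given this history. Thus the elements enter $S_t$ independently, each with probability at least

$$\pi_{\rm out}-\tfrac16(\pi_{\rm out}-\pi_{\rm in})=(1+\varepsilon)/\alpha .$$

Let $\omega$ be the smallest weight in $H_\mu$, let $\nu$ be the total weight outside $H_\mu$, and let $Y=\mu(S_t\setminus H_\mu)$. If $\omega=0$, then $\nu=0$ and (a) holds. Otherwise $Y$ is a sum of independent variables in $[0,\omega]$, and $\mathbb E[Y]\ge(1+\varepsilon)\nu/\alpha$. Convexity and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$ give

$$\mathbb E\big[e^{-\varepsilon Y/\omega}\big]\le\exp\Big(-(1-e^{-\varepsilon})\frac{\mathbb E[Y]}\omega\Big)\le\exp\Big(-\frac{\varepsilon\nu}{\alpha\omega}\Big).$$

By Markov's inequality, $Y\ge\nu/\alpha-s\omega/2$ holds except with probability at most $e^{-\varepsilon s/2}\le m^{-2}$. Since $\mu(H_\mu)\ge s\omega$ and $\alpha\ge2$, this event implies

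$$\mu(S_t\cup H_\mu)=Y+\mu(H_\mu)\ge\frac\nu\alpha+\frac{\mu(H_\mu)}2\ge\frac{\|\mu\|_1}\alpha,$$

which is (a). Altogether, (a) fails within the first $Q$ calls with probability at most $1/m+Q/m^2\le2/m$. Adding (8) gives less than $1/8$ and proves the second statement. □

### 5.2 Polytopes with Many Facets

Bichler et al allow any polytope with the packing property over which one can optimize efficiently. In that generality, no sublinear bound is possible.

**Theorem 4** *For $n\ge256$, let $X$ be the convex hull of $[0,128/n]^n$ and all 0-1 vectors with at most $16$ ones. Let $x^*_k=128/n$ for all $k$, $\alpha=16$ and $0<\varepsilon\le1$. Every black-box sampler makes $\Omega(n)$ expected calls on some verifier.*

*Proof* A set of at most $16$ elements is a valid answer to $\mu$ if its weight is at least $\max\{8\|\mu\|_1/n,\|\mu\|_\infty\}$. Let $K$ contain each element independently with probability $1/2$.

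If $\|\mu\|_\infty\ge8\|\mu\|_1/n$, the verifier returns the first element of maximum weight. Otherwise, let $U$ be the set of elements of weight at least $\|\mu\|_1/(2n)$. These carry at least half of the total weight, so $|U|\ge n/16$, and any $16$ of them form a valid answer. The verifier inspects the elements of $U$ in order until it has found $16$ outside $K$, and returns those. If this search fails, it returns the first $16$ elements of $U$.

The output of the sampler must contain at least $(n/2)\cdot8/((1+\varepsilon)n)\ge2$ elements of $K$ in expectation. It contains at most one such element unless a search has failed, and it never contains more than $16$. So some search fails with probability at least $1/15$.

The results of first-time inspections form a sequence of independent fair coin flips, which we extend by further flips when the run ends. Suppose that a search fails within the first $\lfloor n/1024\rfloor$ calls. At that point at least $n/16$ distinct elements have been inspected, and at most $n/64$ of them lie outside $K$. Thus at most $n/64$ of the first $\lceil n/16\rceil$ flips show "outside". By (7), this has probability $e^{-\Omega(n)}$. The sampler therefore makes more than $\lfloor n/1024\rfloor$ calls with probability at least $1/15-e^{-\Omega(n)}$. □

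In the range of Theorem 3, the optimal expected number of black-box calls is $\Theta(\alpha\varepsilon^{-2}\log m)$. The worst-case bound $O(C)$ of Theorem 2 has the same order when $\varepsilon=O(1/\log\log m)$. We leave open whether its $\log\log m$ term is needed for larger $\varepsilon$.
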